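# Deterministic ADVI with Logarithmically Many Draws: A Short Proof Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic automatic differentiation variational inference (DADVI) optimizes a Monte Carlo objective built from one fixed set of draws. The main theorem of Giordano, Ingram and Broderick (2024) says that, for a model with one global parameter and $P$ local parameters, $O(\log P)$ draws make all the estimates accurate at once. However, their proof treats each local estimate as optimal at the exact global parameter, whereas it is optimal at the estimated one. We give a short, complete proof from the same two assumptions. It applies one comparison inequality twice, and links the two applications by observing that concentration of the sampled objective already forces continuity of the exact objective. The proof covers the unconstrained parameter space and every fixed compact domain. Conversely, we show that the statement is false if the domain may vary arbitrarily with $P$.

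## 1 Introduction

The appeal of fixing the Monte Carlo draws in variational inference is that an ordinary deterministic optimizer can do the rest. Every draw is revisited at every iteration, so the approach is practical only when a few draws suffice. Giordano, Ingram and Broderick (2024, Section 4.2), henceforth GIB, address this question for "global–local" models. Assuming a uniform law of large numbers for each local term and quadratic growth of the exact objective, they state that the number of draws need grow only logarithmically in the number of local terms.

However, one step of their argument is invalid. Their Appendix C takes each local estimate to optimize its sampled objective with the global parameter set to the *exact* optimum. DADVI only makes it optimal with the global parameter set to the *estimated* optimum. Passing between the two requires continuity that is uniform over all the local terms. Related proofs obtain such continuity from a Lipschitz hypothesis, which this theorem does not make.

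We show that no such hypothesis is needed. A few draws from two nearby normal distributions are nearly indistinguishable. If the same sample average estimates its own mean well under both distributions, the two means must therefore be close. With this observation, the theorem follows from a union bound and two uses of a one-line inequality. The argument involves no derivatives, convexity, covering numbers, or moment estimates, and it uses no result of GIB.

Below, we fix notation and state the assumptions (Section 2), then give the two ingredients (Section 3). We prove the theorem in Section 4.1. In Section 4.2 we show that some convention about the domain is unavoidable, and that the local bound derived in the original proof is false in general. Section 5 discusses the origins of the ideas we use.

## 2 Setup

Take a global parameter $\gamma\in\mathbb R^{D_\gamma}$ and local parameters $\lambda^1,\dots,\lambda^P\in\mathbb R^{D_\lambda}$, with $D_\gamma$ and $D_\lambda$ fixed. The log joint density is

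$$
\ell^\gamma(\gamma)+\sum_{p=1}^P\ell^p(\gamma,\lambda^p)=\sum_{p=1}^P h_p(\gamma,\lambda^p),
\qquad h_p:=\ell^p+\ell^\gamma/P .
$$

For a vector $x=(\mu,\xi)$ of means and log standard deviations, let $q_x$ be the law of $\mu+e^{\xi}\odot z$ with $z$ standard normal. Up to a constant, its entropy is $H(x):=\sum_d\xi_d$. Write the full variational parameter as

$$
\eta=(x,y_1,\dots,y_P)\in\Omega^\gamma\times\Omega^1\times\dots\times\Omega^P ,
$$

so that $x$ and $y_p$ are GIB's $\eta^\gamma$ and $\eta^p$.

DADVI fixes $N$ independent standard normal vectors. It shifts and scales their blocks to get $\gamma_n(x)\sim q_x$ and $\lambda_n^p(y)\sim q_y$ for $n=1,\dots,N$. Define the exact and sampled local losses by

$$
F_p(x,y):=-\mathbb E_{q_x\otimes q_y}[h_p]-H(y),
\qquad
\hat F_p(x,y):=-\frac1N\sum_{n=1}^N h_p\big(\gamma_n(x),\lambda^p_n(y)\big)-H(y).
$$

The exact and sampled objectives are then

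$$
L(\eta)=\sum_{p=1}^P F_p(x,y_p)-H(x),
\qquad
\hat L(\eta)=\sum_{p=1}^P\hat F_p(x,y_p)-H(x).
$$

Let $\eta^*=(x^*,y_1^*,\dots,y_P^*)$ minimize $L$, and let $\hat\eta=(\hat x,\hat y_1,\dots,\hat y_P)$ be any minimizer of $\hat L$. As in GIB, expectations are taken to be finite, minimizers to exist, and suprema to be measurable. Norms are Euclidean. Put

$$
\mathcal E_p:=\sup_{(x,y)\in\Omega^\gamma\times\Omega^p}\big|\hat F_p(x,y)-F_p(x,y)\big| .
$$

GIB's local objectives have the opposite sign and include a share of $H(x)$. Neither difference affects $\mathcal E_p$.

**Assumption 1 (Local concentration).** For each $t>0$ there are positive constants $C_1(t)$, $C_2(t)$ and $M(t)$, independent of $p$ and $P$, such that

$$
\mathbb P(\mathcal E_p>t)\le C_1(t)\,e^{-C_2(t)N}\qquad\text{for all }N\ge M(t).
$$

This is the form used in GIB's proof. Their displayed assumption prints the threshold in place of $N$ in the exponent, which for a fixed threshold would impose no restriction.

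**Assumption 2 (Quadratic growth).** There is a $C_3>0$, independent of $P$, such that every $\eta$ in the domain satisfies

$$
L(\eta)-L(\eta^*)\ge PC_3\|x-x^*\|^2
\quad\text{and}\quad
L(\eta)-L(\eta^*)\ge C_3\sum_{p=1}^P\|y_p-y_p^*\|^2 .
$$

GIB define the variational parameter on all of Euclidean space, and pass to compact domains when illustrating Assumption 1. They do not discuss dependence of the domain on $P$. We treat both settings through the following explicit convention.

**Domain convention.** Each global log standard deviation $\xi_d$ either is bounded below on $\Omega^\gamma$ by a constant independent of $P$, or can be decreased arbitrarily without leaving $\Omega^\gamma$.

The convention holds for the whole space, for every fixed compact set, and for every fixed product of intervals. It does not restrict the global means, the local domains, or the model. It is in force except in Remark 2 and Section 4.2.

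## 3 Our Argument

### 3.1 Comparing minimizers

Suppose that $|\hat G-G|\le a$ on some set, and that $\hat u$ minimizes $\hat G$ there. Then every $u$ in the set satisfies

$$
G(\hat u)\le\hat G(\hat u)+a\le\hat G(u)+a\le G(u)+2a. \tag{1}
$$

### 3.2 Concentration implies continuity

For $x=(\mu,\xi)$ and $x'=(\mu',\xi')$, define the standardized displacement

$$
\Delta(x,x'):=\big(e^{-\xi}\odot(\mu'-\mu),\ \xi'-\xi\big).
$$

The map $\gamma\mapsto e^{-\xi}\odot(\gamma-\mu)$ carries $q_x$ to the standard normal $q_0$, and carries $q_{x'}$ to $q_{\Delta(x,x')}$.

**Lemma 1.** *Under Assumption 1, for each $t>0$ there is an $r>0$, independent of $P$, such that for all $p$, all $y\in\Omega^p$ and all $x,x'\in\Omega^\gamma$,*

$$
\|\Delta(x,x')\|\le r\quad\Longrightarrow\quad|F_p(x,y)-F_p(x',y)|\le 2t .
$$

*Proof.* By Assumption 1, there is a sample size $m$, independent of $p$ and $P$, at which $\mathbb P(\mathcal E_p>t)\le1/4$. Pointwise convergence of probability densities implies convergence in total variation (Scheffé, 1947). So we can choose $r$, depending only on $m$ and $D_\gamma$, such that $q_u^{\otimes m}$ and $q_0^{\otimes m}$ differ by at most $1/4$ on every event whenever $\|u\|\le r$.

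Let $Q=(q_x\otimes q_y)^{\otimes m}$ and $Q'=(q_{x'}\otimes q_y)^{\otimes m}$. Their local factors agree, so standardizing $\gamma$ shows that they too differ by at most $1/4$ on every event. Consider the single statistic

$$
T:=-\frac1m\sum_{n=1}^m h_p(\gamma_n,\lambda_n)-H(y).
$$

The event $|T-F_p(x,y)|\le t$ has $Q$-probability at least $3/4$. The event $|T-F_p(x',y)|\le t$ has $Q'$-probability at least $3/4$, and hence $Q$-probability at least $1/2$. The two events therefore intersect, and the triangle inequality gives the claim. ∎

The conclusion of Lemma 1 is deterministic, so we may apply it at the random point $\hat x$.

## 4 Consequences in high dimensions

### 4.1 Logarithmically many draws suffice

**Theorem 2 (The global–local theorem of GIB).** *Let Assumptions 1 and 2 hold, and fix $\varepsilon,\delta>0$. There is an $N_0=O(1+\log P)$ such that, for every $N\ge N_0$,*

$$
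\mathbb P\Big(\|\hat x-x^*\|^2\le\delta\ \text{ and }\ \max_{p\le P}\|\hat y_p-y_p^*\|^2\le\delta\Big)\ge1-\varepsilon .
$$

*Proof.* First suppose that all global standard deviations are at least some $s\in(0,1]$ independent of $P$. Then $\|\Delta(x^*,x)\|\le\|x-x^*\|/s$. Put $t=C_3\delta/6$, take $r$ from Lemma 1, and set

$$
\tau:=\min\Big\{t,\ \frac{C_3s^2r^2}{2}\Big\},
\qquad
N_0:=\max\Big\{M(\tau),\ \frac{1}{C_2(\tau)}\log\frac{C_1(\tau)P}{\varepsilon}\Big\}.
$$

Note that $\tau$ does not depend on $P$. For $N\ge N_0$, a union bound gives $\max_p\mathcal E_p\le\tau$ with probability at least $1-\varepsilon$. We work on this event.

*The global parameter.* Since $|\hat L-L|\le P\tau$, Assumption 2 and (1) give

$$
PC_3\|\hat x-x^*\|^2\le L(\hat\eta)-L(\eta^*)\le2P\tau .
$$

Hence $\|\hat x-x^*\|^2\le\delta$ and $\|\Delta(x^*,\hat x)\|\le r$.

*The local parameters.* The point $\hat y_p$ minimizes $\hat F_p(\hat x,\cdot)$. By Lemma 1, this function is uniformly within $\tau+2t\le3t$ of $F_p(x^*,\cdot)$. Apply Assumption 2 to $\eta^*$ with $y_p^*$ replaced by $\hat y_p$, and then apply (1):

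$$
C_3\|\hat y_p-y_p^*\|^2\le F_p(x^*,\hat y_p)-F_p(x^*,y_p^*)\le6t=C_3\delta .
$$

This proves the theorem when $s$ exists.

Otherwise, some global coordinate $\xi_d$ can be decreased freely, and we show that this contradicts the assumptions. Take $r$ from Lemma 1 with $t=1$, and obtain $\eta_k$ from $\eta^*$ by decreasing $\xi_d$ in $k$ steps of size $r$. Each step has $\|\Delta\|=r$, so it changes each $F_p$ by at most $2$ and changes $H(x)$ by $r$. Thus

$$
PC_3k^2r^2\le L(\eta_k)-L(\eta^*)\le k(2P+r),
$$

which is false for large $k$. ∎

**Remark 1.** The last paragraph shows that the two assumptions cannot both hold on the unconstrained space, so the content of the theorem lies in restricted domains. There the assumptions are compatible. For example, take $\ell^\gamma=0$ and $\ell^p=-\gamma^2-(\lambda^p)^2-(\gamma-\lambda^p)^2$, with all means in $[-1,1]$ and all log standard deviations in $[0,1]$. Then $\eta^*=0$, and $e^{2\xi}\ge1+2\xi+2\xi^2$ gives Assumption 2 with $C_3=1$. Assumption 1 follows from Bernstein's inequality, as in Appendix A.

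**Remark 2.** The bound $\|\hat x-x^*\|^2\le2\tau/C_3$ holds on any domain. So does the whole conclusion, by the same proof, in either of two situations:

- The global standard deviations at $x^*$ alone are bounded below independently of $P$.
- All the $F_p$ are $K$-Lipschitz in $x$, with $K$ independent of $P$. In this case, omit Lemma 1 and replace $sr$ by $2t/K$.

### 4.2 The bound can fail when the global scale shrinks

One might hope to dispense with the domain convention altogether. The next result rules this out, even for smooth models on compact convex domains.

**Proposition 3.** *There is a sequence of smooth global–local models with proper posteriors, and of compact convex domains depending on $P$, that satisfies Assumptions 1 and 2 and has the following property. If $N\to\infty$ and $N/P\to0$ as $P\to\infty$, then*

$$
\liminf_{P\to\infty}\ \mathbb P\big(\|\hat y_1-y_1^*\|>1/20\big)\ge1/2 .
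$$

*In particular, for $\delta=1/400$ and $\varepsilon=1/4$, no threshold $N_0=o(P)$ yields the conclusion of Theorem 2.*

The proof is in Appendix A. In the example, one global coordinate has standard deviation $P^{-1/2}$, and one local term responds to that coordinate on the same scale. A global error of order $N^{-1/2}$ then moves the local optimum by a constant.

GIB's proof arrives at the bound $\|\hat y_p-y_p^*\|^2\le2\mathcal E_p/C_3$ without using any property of $\Omega^\gamma$. In Proposition 3, $\mathcal E_1\to0$ in probability, so this bound is false in general. A valid proof must use something beyond the comparison inequality and the union bound, and Lemma 1 fills that role.

## 5 Related work

The statement of Theorem 2, its assumptions, the union bound, and the treatment of the global parameter are from GIB. We know of no other proof of the theorem. Inequality (1) is standard in M-estimation and in the analysis of sample average approximations (Shapiro et al., 2021, Chapter 5).

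The closest arguments concern panel data with fixed effects. The plan of locating the common parameter first and the individual parameters second appears in Hahn and Newey (2004) and Hahn and Kuersteiner (2011), where regularity conditions on the criterion supply the necessary continuity. For quantile regression, whose loss is convex and Lipschitz, Kato et al. (2012) and Chiang et al. (2026, Proposition 1) prove uniform consistency under a logarithmic growth condition. We follow the same plan, but derive continuity from the concentration assumption.

The proof of Lemma 1 is Le Cam's two-point argument (Le Cam, 1973). The principle that uniform estimability forces continuity is classical; see Le Cam and Schwartz (1960), Yatracos (1985), and Pötscher (2002). It is most often used to show that a quantity cannot be estimated. Our contribution is to apply it to the variational family, where Assumption 1 provides the estimator. By comparison, Domke (2020) obtains smoothness of the expected log density from smoothness of the log density itself.

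## 6 Conclusion

We proved the logarithmic bound for DADVI by comparing minimizers twice, once globally and once locally. The continuity that connects the two comparisons follows from the assumed concentration, so the model need not be smooth. When the domain allows the global scale to shrink with $P$, the two assumptions no longer suffice, although a uniform Lipschitz condition restores the result.

## Appendix A. Proof of Proposition 3

Theorem 2 does not rely on this appendix.

**The model.** Take $\gamma=(\alpha,\beta)\in\mathbb R^2$, scalar $\lambda^p$, and

$$
\ell^\gamma=-\beta^2,
\qquad
\ell^p=-(\alpha-\beta)^2-(\lambda^p)^2+\mathbf 1\{p=1\}\,\lambda^p\sin(\sqrt P\,\alpha).
$$

The joint density is at most a nondegenerate Gaussian kernel times $e^{|\lambda^1|}$, so the posterior is proper. Restrict the variational family to

$$
\alpha\sim\mathcal N(u,1/P),\qquad\beta\sim\mathcal N(0,1),\qquad\lambda^p\sim\mathcal N(v_p,1),\qquad u,v_p\in[-1,1].
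$$

These domains are compact and convex. Write $w=\sqrt P\,u$ and $\kappa=e^{-1/2}$.

**Assumption 2.** Up to a constant,

$$
L=w^2+\sum_p v_p^2-\kappa v_1\sin w .
$$

Since $|\kappa v_1\sin w|\le(v_1^2+w^2)/2$, the optimum is $u=v_1=\dots=v_P=0$, and Assumption 2 holds with $C_3=1/2$.

**Assumption 1.** Write one draw as $\alpha=u+a/\sqrt P$, $\beta=b$ and $\lambda^p=v_p+c$, with $a,b,c$ independent standard normals. Put $W=a/\sqrt P-b$. Then

$$
-h_p=(u+W)^2+(v_p+c)^2+b^2/P-\mathbf 1\{p=1\}(v_p+c)(\sin w\cos a+\cos w\sin a).
$$

So $\hat F_p-F_p$ is a linear combination, with coefficients of absolute value at most $2$, of the centered sample means of the nine variables

$$
W,\quad W^2,\quad c,\quad c^2,\quad b^2,\quad\cos a,\quad\sin a,\quad c\cos a,\quad c\sin a .
$$

Because $\operatorname{Var}W\le2$, each such variable $X$ satisfies $\mathbb E e^{|X|/K}\le2$ for an absolute constant $K$. For the mean $\bar X$ of $N$ independent copies, Bernstein's inequality (Vershynin, 2018, Section 2.8) then gives

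$$
\mathbb P\big(|\bar X-\mathbb EX|>\rho\big)\le2\exp\big(-c_0N\min\{\rho^2/K^2,\ \rho/K\}\big)
$$

for all $\rho>0$, with an absolute constant $c_0>0$. Taking $\rho=t/18$ and a union bound over the nine variables proves Assumption 1.

**The first local estimate.** Let $w_0=-\sqrt P\,\bar W$, which has law $\mathcal N(0,(P+1)/N)$. Let $c_n$ denote the normal draws for $\lambda^1$. Dropping the terms of $\hat L$ that involve neither $w$ nor $v_1$, we see that $(\hat w,\hat v_1)$ minimizes

$$
J(w,v)=(w-w_0)^2+v^2-\kappa v\sin w+R(w,v)
$$

over $|w|\le\sqrt P$ and $|v|\le1$, where

$$
R(w,v)=2v\bar c+\kappa v\sin w-\frac1N\sum_{n=1}^N(v+c_n)\sin(w+a_n).
$$

Now let $N\to\infty$ with $N/P\to0$. Three facts hold:

1. Expanding the sine as above, the law of large numbers gives $\sup_{w\in\mathbb R,\,|v|\le1}|R|\to0$ in probability.
2. Since $\bar W\to0$ in probability, $\mathbb P(|w_0|\le\sqrt P)\to1$.
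3. For each integer $k\ne0$, we have $\mathbb Ee^{2ikw_0}=e^{-2k^2(P+1)/N}\to0$. So $w_0$ is asymptotically uniform modulo $\pi$, and $\mathbb P(\sin^2w_0\ge1/2)\to1/2$.

Hence, with probability tending to $1/2$,

$$
\sup|R|\le\frac1{200},\qquad|w_0|\le\sqrt P,\qquad\sin^2w_0\ge\frac12 .
$$

On this event, the point $(w_0,\tfrac\kappa2\sin w_0)$ is feasible and has

$$
J\le-\frac1{8e}+\frac1{200}<-0.04 .
$$

Every point with $|v|\le1/20$ has

$$
J\ge-\frac\kappa{20}+\frac1{200}>-0.04 .
$$

Therefore $|\hat v_1|>1/20$, which proves the first claim. For the second, given any $N_0=o(P)$, apply the first claim with $N=\lceil\max\{N_0,\sqrt P\}\rceil$. ∎
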